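\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\title{\Large\textbf{Rate-Optimal Finite-Horizon Continuous Reinforcement Learning\\ With Unknown Smoothness}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon reinforcement learning on $[0,1]^d$ when rewards and transitions are H\"older continuous with unknown exponent $\alpha\in(0,1]$ and unknown constant $L$. There are three results.
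First, for i.i.d.\ initial states, a single polynomial-time algorithm has regret $\tilde O(T^{(\alpha+d)/(2\alpha+d)})$ for all $\alpha$ and $L$ at once, with polynomial dependence on the horizon, the number of actions and $L$. This is the minimax rate, which earlier algorithms reach only when tuned to $\alpha$.
Second, any algorithm with this property has regret exponent at least $2/3$ even on MDPs whose rewards and transitions do not depend on the state. Our algorithm attains this exponent.
Third, no algorithm has this property if an adaptive adversary picks the initial states.
\end{abstract}

\section{Introduction}
Learning in a continuous state space requires nearby states to behave alike. A standard way to express this is to assume that rewards and transition probabilities are H\"older continuous with exponent $\alpha$ and constant $L$ \cite{OR,LOR}. The learner then aggregates states at a resolution computed from $\alpha$. But $\alpha$ is rarely known, and a wrong value costs a power of the number of steps $T$. In this work we show that the optimal power of $T$ can be reached without knowing it.

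Our starting point is the theorem of Gampa, Kondamudi and Lakshmanan \cite{GKL}, who run UCBVI \cite{AOM} on a fixed grid in the finite-horizon setting. Their regret bound is $\tilde O(T^{2d/(2d+\alpha)})$. They assume that $\alpha$ and the reward function are known, and that the aggregated transition estimates are unbiased. Optimistic $Q$-learning in metric spaces \cite{SS,SBY,CK}, applied with the metric $|s-s'|^\alpha$, gives the optimal rate $\tilde O(T^{(\alpha+d)/(2\alpha+d)})$. Later work treats kernel smoothing \cite{LLW}, higher-order smoothness \cite{Maran} and Sobolev kernels \cite{HS}. In all of these the metric, the kernel or the order of smoothness is an input.

Less is known when the smoothness is not given. For the undiscounted one-dimensional problem, Ortner and Ryabko \cite{OR} obtain $\tilde O(T^{(2+2\alpha)/(2+3\alpha)})$ by model selection, which is $\tilde O(T^{4/5})$ in the Lipschitz case, and they expect this to be suboptimal. The general model selection bounds of \cite{OMR,Lee} also lose a power of $T$ in our problem. In neighbouring problems such a loss is unavoidable. This is the case for continuum-armed bandits \cite{LC,Hadiji} and for nested policy classes \cite{MZ}. It is also the case for the fast rates of bandits with covariates under a margin condition, unless one assumes more, such as self-similarity \cite{GMW}.

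We give a tractable algorithm that knows neither $\alpha$, nor $L$, nor the rewards. With $A$ actions and horizon $H$, its regret is at most
\[
\big(AL\log(T/\delta)\big)^{O(1)}\,H^{8/3}\,T^{(\alpha+d)/(2\alpha+d)}
\]
with probability $1-\delta$, where $O(1)$ is an absolute constant (Theorem~\ref{thm:main}). We make no assumption of unbiasedness, self-similarity, mixing or reachability, and the transitions need not have densities. To our knowledge this is the first algorithm to attain the minimax rate in H\"older MDPs of unknown smoothness.

We also show where adaptation stops. The exponent $2/3$ is the best an adaptive algorithm can have, however smooth the MDP is (Theorem~\ref{thm:barrier}). The upper bound assumes i.i.d.\ initial states, and some restriction of this kind is necessary (Theorem~\ref{thm:adv}). We do not claim optimal powers of $H$, $A$ and $L$; algorithms tuned to $\alpha$ and $L$ have smaller ones.

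Several tools are borrowed. That a model can be tested with fewer samples than are needed to fit a larger one is used in \cite{RV} for confidence sets and in \cite{FKL,Lee} for model selection. Our statistic is a variant of the closeness tester of \cite{CDVV}, and the instance in Theorem~\ref{thm:barrier} adapts the heavy and light elements of \cite{Batu,CDVV}. We intersect confidence intervals as in \cite{GN}, eliminate actions as in \cite{EMM}, and build policies backwards as in \cite{PSDP}. Exploration by a policy cover follows \cite{Misra}, and cutting off rarely reached states in the analysis follows \cite{MFR}. The main new steps are a self-checking regression procedure with a relative error guarantee (Lemma~\ref{lem:fit}), and a proof that reaching \emph{coarse} cells suffices to explore a H\"older MDP at \emph{every} resolution (Lemma~\ref{lem:cover}).

\section{Terminology and Problem Definition}
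The state space is $S=[0,1]^d$ with the maximum norm $|\cdot|$. The action set is $[A]=\{1,\dots,A\}$ with $A\ge2$. A pair $z=(s,a)$ yields a random reward in $[0,1]$ with mean $r(z)$, and a next state with law $p(\cdot|z)$. Both $r$ and $p$ are unknown. They satisfy the two assumptions of \cite{OR,GKL} for some unknown $L\ge1$ and $\alpha\in(0,1]$.

\begin{assumption}\label{ass:r}
$|r(s,a)-r(s',a)|\le L|s-s'|^\alpha$ for all $s,s',a$.
\end{assumption}
\begin{assumption}\label{ass:p}
$\|p(\cdot|s,a)-p(\cdot|s',a)\|_1\le L|s-s'|^\alpha$ for all $s,s',a$.
\end{assumption}

There are $K$ episodes of $H$ steps, and $T=KH$. We write $z_h=(s_h,a_h)$ for the pair at step $h$ of an episode. A policy may be randomized and may depend on the history of the episode. The learner picks the policy $\pi_k$ before episode $k$. The initial state $s_{k,1}$ is then drawn, independently of the past, from a fixed unknown distribution, which may be a point mass. Let $V_1^\pi(s)$ be the expected total reward of $\pi$ from $s$, and $V_1^*=\sup_\pi V_1^\pi$. The regret is
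\[
\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_{k,1})-V_1^{\pi_k}(s_{k,1})\big).
\]
We assume $K>H$, since otherwise our bound is trivial. For $\delta\in(0,1)$ put
\[
\beta=\frac\alpha d,\qquad \gamma=\frac{\beta}{1+2\beta}\le\frac13,\qquad J=\lceil\log_2K\rceil,\qquad \iota=\lceil20\ln(AHK/\delta)\rceil\ge J+1 .
\]
Then $1-\gamma=\frac{\alpha+d}{2\alpha+d}$ and $\beta(1-2\gamma)=\gamma$. We write $x\preceq y$ if $x\le(AL\iota)^c\,y$ for an absolute constant $c$.

Halving $S$ along the coordinates in cyclic order, $j$ times in all, gives $2^j$ boxes of diameter at most $2^{1-j/d}$. A \emph{cell of level $j$} is a set $I\times\{a\}$, where $I$ is such a box. These cells form a partition $\cC_j$ of $S\times[A]$ of size $N_j=A2^j$. For $z,z'$ in the same cell of level $j$,
\begin{equation}\label{eq:osc}
|r(z)-r(z')|\le2L2^{-\beta j},\qquad \mathrm{TV}\big(p(\cdot|z),p(\cdot|z')\big)\le L2^{-\beta j}.
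\end{equation}
Call $Q:S\times[A]\to[0,1]$ \emph{regular} if, for every $j$, it varies by at most $\omega_j=3L2^{-\beta j}$ on each cell of level $j$. Every function that we estimate has the form $\int V\,dp(\cdot|z)$ or $r(z)/H+\int V\,dp(\cdot|z)$ with $0\le V\le1$. It is therefore regular by \eqref{eq:osc}.

\section{Algorithm}
Algorithm~\ref{alg:main} keeps a nonempty set $\cA_h(s)$ of \emph{active} actions for each step and state. A policy is \emph{admissible} if it plays only active actions. \emph{Greedy} means greedy among the active actions. Ties and arbitrary choices are resolved by the smallest index. Each phase has two parts.
\begin{enumerate}
\item For each step $h$ and each coarse cell $x$, learn an admissible policy $\pi_{h,x}$ that tries to reach $x$ at step $h$.
\item Use these policies to estimate action values, and deactivate the actions that are clearly bad.
\end{enumerate}
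The right coarse level is unknown, so the first part is carried out for every level in $\cL$, where
\[
B_0=K/H,\qquad B_l=2^{-6l}B_0,\qquad \cL=\{l\ge0: B_l\ge\sqrt{B_0}\}.
\]

\subsection{Samplers}
For $l\in\cL$, $x\in\cC_l$ and $h\in[H]$, the \emph{sampler} $\cE_{h,x}$ has \emph{budget} $B_l$. It is given a Markov continuation policy for the steps after $h$ and a response $Y\in[0,1]$. It produces one sample as follows.
\begin{itemize}
\item Draw $u\in[h]$, with probability $2^{-u}$ for $u<h$ and the remaining probability for $u=h$. Put $t=h-u$.
\item Run an episode that follows $\pi_{t,x}$ at steps $1,\dots,t$, plays uniformly random active actions at steps $t+1,\dots,h$, and then follows the continuation policy.
\item If $t\ge1$, repeat with the same $t$ until $z_t\in x$ or $N_l^2$ episodes have been run.
\item Report $(z_h,Y)$ from the last episode.
\end{itemize}
Let $\mu_{h,x}$ be the law of the reported $z_h$. The samples are i.i.d. The selection depends only on steps before $h$, so $\E[Y\mid z_h]$ is the action value of the continuation policy for the response $Y$. This function is the same for all $x$.

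\begin{algorithm}[ht]
\caption{Adaptive elimination}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $K,H,A,d,\delta$. The run is cut off after $K$ episodes.
\Statex \textbf{Initialization:} $\cA_h(s)=[A]$ for all $h,s$.
\For{$m=0,1,\dots,J$}
\Statex \quad\ \textbf{Reaching the cells:}
\For{$l\in\cL$ and $h=1,\dots,H$}
\State $X\gets\cC_l$
\While{$X\ne\emptyset$}
\State At step $h$, let $\pi^X$ play an active action that puts $z_h$ in a cell of $X$, if there is one.
\State Otherwise, and after step $h$, let $\pi^X$ play any active action.
\For{$t=h-1,\dots,1$}
\State $\hat Q_t\gets\textsc{Fit}\big(\{\cE_{t,x}:x\in\cC_l\},\frac1{3H}\big)$, with continuation $\pi^X$ and $Y=\one\{z_h\in X\}$.
\State Let $\pi^X$ be greedy for $\hat Q_t$ at step $t$.
\EndFor
\State\label{line:mc} Run $\pi^X$ for $\lceil N_lB_0^{1/3}\rceil$ episodes. Let $x\in X$ be the cell containing $z_h$ most often.
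\State Set $\pi_{h,x}\gets\pi^X$ and remove $x$ from $X$.
\EndWhile
\EndFor
\Statex \quad\ \textbf{Eliminating actions:}
\State $\epsilon_m\gets2^{-m}/(12H^2)$
\For{$h=H,\dots,1$}
\State $\hat Q_h\gets\textsc{Fit}(\{\cE_{h,x}:l\in\cL,\,x\in\cC_l\},\epsilon_m)$, with continuation $\hat\pi$ and $Y=\frac1H(\text{total reward at steps }h,\dots,H)$.
\State Let $\hat\pi$ be greedy for $\hat Q_h$ at step $h$.
\EndFor
\State For all $h,s$, remove from $\cA_h(s)$ each $a$ with $\hat Q_h(s,a)<\max_{a'\in\cA_h(s)}\hat Q_h(s,a')-2H\epsilon_m$.
\EndFor
\State Play any admissible policy in the remaining episodes (phase $J+1$).
\end{algorithmic}
\end{algorithm}

\subsection{Fit}
Algorithm~\ref{alg:fit} tries decreasing guesses $\hat\gamma$ for $\gamma$. For each guess and each sampler it builds a band $[U-D,U]$, which contains the target if the guess is small enough. It then looks for structure in the residuals at all finer levels.

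The test uses products of residuals from the same cell, so it works even when most cells contain no sample. Given a batch of samples and a weight function $W$, let $R_{x,1},\dots,R_{x,n_x}$ be the values of $(Y-U(z))/W(z)$ for the samples with $z\in x$. Put
\begin{equation}\label{eq:Z}
Z_j=\sum_{x\in\cC_j:\,n_x\ge2}\ \frac1{n_x}\sum_{k\ne k'}R_{x,k}R_{x,k'} .
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Fit}$(\Sigma,\epsilon)$}\label{alg:fit}
\begin{algorithmic}[1]
\Statex \textbf{Input:} a set $\Sigma$ of samplers and $\epsilon\in(0,1]$. Put $\eta=\epsilon/4$.
\For{$\hat\gamma=\frac13,\ \frac13-\frac1J,\ \frac13-\frac2J,\dots$, as long as $\hat\gamma>0$}
\For{each sampler in $\Sigma$, with budget $B$}
\State $\Delta\gets B^{-\hat\gamma}$, \ $n\gets\lceil B\Delta/\eta\rceil$, \ $i\gets\lceil\log_2(B\Delta^2)\rceil$, \ $b_j\gets2^{i-j}\Delta$ for $0\le j\le i$.
\State Draw $n$ samples. Let $n_j(z)$ and $\bar Y_j(z)$ be the count and mean response in the level-$j$ cell of $z$.
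\State $U\gets\min\big\{1,\ \min_{j\le i}\big[(\bar Y_j^{1/2}+(\iota/n_j)^{1/2})^2+b_j\big]\big\}$, where an empty cell gives $+\infty$.
\State $u_j\gets\min\{1,\iota/n_j\}$, \ $D\gets\min_{j\le i}\big[4b_j+10\sqrt{Uu_j}\big]$.
\State $W\gets(1+\eta U/\Delta)^{1/3}$, \ $w\gets(1+\eta/\Delta)^{1/3}$.
\State Draw $8\iota+1$ fresh batches with independent $\mathrm{Poisson}(n)$ sizes. Let $\tilde Z_j$ be the median of $Z_j$ over the batches.
\State The sampler \emph{passes} if $\tilde Z_j\le\tau_j:=10^4A\iota^2n\Delta^2+8w^{-2}\sqrt{\min(n,N_j)}$ for all $i\le j\le J$.
\EndFor
\State Let $\hat Q$ be the pointwise minimum of $U$ over all samplers.
\State If every sampler passes and has $U-D\le\hat Q$ everywhere, \textbf{return} $\hat Q$.
\EndFor
\State \textbf{return} $\hat Q=0$.
\end{algorithmic}
\end{algorithm}

\section{Results}
We first bound the error of \textsc{Fit} under the sampling distributions. We then transfer this bound to the state distribution of any admissible policy. Last, we bound the value lost by elimination.

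We use the following fact twice. If $\bar Y$ is the average of $n$ i.i.d.\ variables in $[0,1]$ with mean $q$, then
\begin{equation}\label{eq:sqrt}
\Prb\Big(\big|\sqrt{\bar Y}-\sqrt q\big|>\sqrt{\iota/n}\Big)\le2e^{-\iota}.
\end{equation}
Indeed, Hoeffding's inequality \cite{Hoeffding} bounds the tail beyond $y$ by $e^{-n\,\mathrm{kl}(y,q)}$, and $\mathrm{kl}(y,q)\ge(\sqrt y-\sqrt q)^2$.

\subsection{Bounding the estimation error}
Fix a round of \textsc{Fit} and a sampler. Let $\mu$ be the law of $z$, let $Q(z)=\E[Y|z]$, and let $Q^{(j)}$ be the $\mu$-average of $Q$ on the cells of level $j$. Norms are taken with respect to $\mu$. Since $1<B\le K$ and $B^{-1/3}\le\Delta<1$,
\begin{equation}\label{eq:basic}
n\Delta^2\ge1,\qquad n\ge B\Delta\ge B^{2/3},\qquad \frac1\Delta\le B\Delta^2\le2^i\le2B\Delta^2,\qquad 1\le W\le w\le\Big(\frac2\Delta\Big)^{1/3},
\end{equation}
and $1\le i\le J$. For $j\ge i$, both $U$ and $W$ are constant on each $x\in\cC_j$. Let $f_x$ be the value of $(Q^{(j)}-U)/W$ on $x$. Put
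\[
\bar Z_j=\sum_{x\in\cC_j}\phi(n\mu(x))f_x^2,\qquad \phi(\lambda)=\lambda-1+e^{-\lambda},
\]
and note that $\frac13\min(\lambda,\lambda^2)\le\phi(\lambda)\le\lambda$.

\begin{lemma}\label{lem:test}
Given $U$ and $j\ge i$, with probability at least $1-e^{-\iota}$,
\[
|\tilde Z_j-\bar Z_j|\le\tfrac12\bar Z_j+8w^{-2}\sqrt{\min(n,N_j)}+22 .
\]
\end{lemma}
\begin{proof}
Within a batch the cells are independent, and $n_x$ is Poisson with mean $\lambda=n\mu(x)$. The residuals in $x$ lie in $[-1,1]$ and have mean $f_x$. We have $(Y-U)^2\le Y+U$, and $U/W^2$ increases with $U$. So the variance $v$ of a residual satisfies $v\le2U/W^2+|f_x|\le2w^{-2}+|f_x|$.

Given $n_x$, the term of $x$ in \eqref{eq:Z} has mean $(n_x-1)_+f_x^2$. Hence $\E Z_j=\bar Z_j$. For $n_x\ge2$ its conditional variance is
\[
\frac{2n_x(n_x-1)v^2+4n_x(n_x-1)^2f_x^2v}{n_x^2}\le16w^{-4}+8(n_x-1)f_x^2 .
\]
The variance of $(n_x-1)_+$ is at most $\mathrm{Var}\,n_x=\lambda$ and at most $\E\, n_x(n_x-1)=\lambda^2$. It is therefore at most $3\phi(\lambda)$. The expected number of cells with $n_x\ge2$ is at most $\min(n,N_j)$. Together these give
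\[
\mathrm{Var}\,Z_j\le16w^{-4}\min(n,N_j)+11\bar Z_j .
\]
By Chebyshev's inequality and $2\sqrt{11\bar Z_j}\le\bar Z_j/2+22$, one batch satisfies the claimed bound with probability at least $3/4$. By Hoeffding's inequality, more than half of the batches do so with probability at least $1-e^{-\iota}$.
\end{proof}

\begin{lemma}\label{lem:fit}
There is a deterministic $\Gamma\preceq1$ with the following property. Let the samplers in $\Sigma$ have budgets in $[\sqrt{B_0},B_0]$ and the same regular $Q$. Let $\hat Q$ be the output of $\textsc{Fit}(\Sigma,\epsilon)$, and put
\[
\xi=\big(|Q-\hat Q|-\epsilon\hat Q\big)_+ .
\]
With probability at least $1-13AK^2|\Sigma|e^{-\iota}$, every sampler, with its own budget $B$ and law $\mu$, is called at most $\Gamma B^{1-\gamma}/\epsilon$ times and has $\|\xi\|_{7/6}\le\Gamma B^{-\gamma}$.
\end{lemma}
\begin{proof}
We work on the event that the following hold for every round and every sampler.
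\begin{itemize}
\item For the first $n$ samples, the deviation in \eqref{eq:sqrt} occurs in no nonempty cell of level at most $i$. Each cell of level at most $i$ with $n\mu(x)\ge8\iota$ receives at least $n\mu(x)/2$ of these samples.
\item The bound of Lemma~\ref{lem:test} holds for all $i\le j\le J$.
\item The batches have total size at most $2(8\iota+1)n$.
\end{itemize}
There are at most $J$ rounds and $4AK$ cells. The Chernoff bounds and a union bound give the stated probability.

\emph{Step 1: the band is narrow.} The bound on the counts gives $u_j\le8\iota/(n\mu(x))$ on $x\in\cC_j$, so $\int u_j\,d\mu\le8\iota A2^j/n$. Suppose that $2^k\le W(z)<2^{k+1}$. Then $0\le k\le i$ by \eqref{eq:basic}. At $z$ we have $b_{i-k}\le W\Delta$ and $U/W^2\le W\Delta/\eta\le2^{k+1}\Delta/\eta$. Taking $j=i-k$ in the definition of $D$ shows that
\[
\frac{D^2}{W^2}\le32\Delta^2+\frac{400\Delta}{\eta}\sum_{k=0}^i2^ku_{i-k}
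\]
everywhere. Integrating, and using $2^i\le2B\Delta^2$ and $n\ge B\Delta/\eta$, we get
\begin{equation}\label{eq:width}
\|D/W\|_2^2\le6432A\iota^2\Delta^2 .
\end{equation}

\emph{Step 2: the procedure stops in time.} Call a round \emph{safe} if $B_0^{\gamma-\hat\gamma}\ge9L^2$. In a safe round every sampler has $\Delta\ge3LB^{-\gamma}$, because $B\ge\sqrt{B_0}$. Thus $2^i\ge B^{1-2\gamma}$ and $\omega_i\le3LB^{-\gamma}\le\Delta$. Since $\beta\le1$, it follows that $\omega_j\le b_j$ for all $j\le i$. Hence $U\ge Q$ everywhere.

We claim that also $U-Q\le D$. Fix $z$ and $j\le i$. If $u_j\ge U$, then $U-Q\le U\le\sqrt{Uu_j}$. Otherwise $u_j=\iota/n_j$, and
\[
U\le\big(\sqrt{Q+b_j}+2\sqrt{u_j}\big)^2+b_j\le Q+4b_j+4\sqrt{Qu_j}+6u_j\le Q+4b_j+10\sqrt{Uu_j}.
\]
This proves the claim, so $U-D\le Q\le\hat Q$ for every sampler. By Jensen's inequality, $\bar Z_j\le n\|D/W\|_2^2$. Lemma~\ref{lem:test}, \eqref{eq:width} and $n\Delta^2\ge1$ then give $\tilde Z_j\le\tau_j$. So \textsc{Fit} returns at the latest in the first safe round.

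The first round has $\hat\gamma\ge\gamma$, and each round multiplies $B_0^{\gamma-\hat\gamma}$ by at most $2$. Every executed round therefore has $B_0^{\gamma-\hat\gamma}\le18L^2$, and hence
\begin{equation}\label{eq:Delta}
\Delta\le18L^2B^{-\gamma}.
\end{equation}
This gives the bound on the number of calls. If no round returns, the last round is not safe and has $\hat\gamma\le1/J$. Then $B_0^\gamma\le18L^2$, so $\xi\le1\preceq B^{-\gamma}$ and we are done. From now on fix the round that returns, and fix a sampler. This round need not be safe.

\emph{Step 3: what passing implies.} For $i\le j\le J$, put
\[
\Delta_j=\sqrt{2^j/B}\ge\Delta,\qquad \xi_j=\big(|Q^{(j)}-U|-\eta U\big)_+\le1 .
\]
Since $\tilde Z_j\le\tau_j$, Lemma~\ref{lem:test} gives $\bar Z_j\le4\tau_j$. Call $x\in\cC_j$ heavy if $n\mu(x)\ge1$, and light otherwise. Then
\begin{equation}\label{eq:hl}
\sum_{\rm heavy}\mu(x)f_x^2\le\frac{12\tau_j}n,\qquad\sum_{\rm light}\mu(x)^2f_x^2\le\frac{12\tau_j}{n^2}.
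\end{equation}
For any $f\ge0$, either $f\le\Delta W^2$ or $W<\sqrt{f/\Delta}$. Since $\Delta W^3=\Delta+\eta U$, it follows that
\begin{equation}\label{eq:young}
(fW-\eta U)_+\le\Delta+f^{3/2}\Delta^{-1/2}.
\end{equation}

For the heavy cells we use $w^{-2}\le(\Delta/\eta)^{2/3}$, $n\ge B\Delta/\eta$ and $B^{-1/2}\le\Delta^{3/2}$. They give
\[
\tau_j/n\preceq\Delta^2+w^{-2}2^{j/2}/n\le\Delta^2+\Delta^{7/6}\Delta_j\le2\Delta\Delta_j .
\]
So \eqref{eq:hl} and \eqref{eq:young} yield
\[
\|\xi_j\one_{\rm heavy}\|_{4/3}\preceq\Delta+(\Delta\Delta_j)^{3/4}\Delta^{-1/2}\le2\Delta_j .
\]
For the light cells, the Cauchy--Schwarz inequality, \eqref{eq:hl} and \eqref{eq:basic} yield
\begin{align*}
\|\xi_j\one_{\rm light}\|_1\le\frac{w\sqrt{12N_j\tau_j}}n
&\preceq\frac{w2^{j/2}\Delta}{\sqrt n}+\frac{2^{j/2}\min(n,2^j)^{1/4}}n\\
&\le2\Delta_j\Delta^{1/6}+\Delta_j\min(1,2^j/n)^{1/4}.
\end{align*}
The last term uses $n\ge B^{2/3}$. At $j=i$ we have $\Delta_i\le\sqrt2\Delta$ and $2^i/n\le2\Delta$, so the right side is $\preceq\Delta^{7/6}$. Since $\xi_i\le1$, this gives $\|\xi_i\one_{\rm light}\|_{7/6}\preceq\Delta$. Altogether,
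\begin{equation}\label{eq:levels}
\|\xi_i\|_{7/6}\preceq\Delta,\qquad\|\xi_j\|_1\preceq\Delta_j\quad(i\le j\le J).
\end{equation}

\emph{Step 4: summing over levels.} Let $j_*=\max\{i,\lceil(1-2\gamma)\log_2B\rceil\}\le J$. Regularity gives $|\xi_{j+1}-\xi_j|\le\omega_j$. For $i\le j<j_*$ we have $2^j\le B^{1-2\gamma}$, so by \eqref{eq:levels},
\[
\|\xi_{j+1}-\xi_j\|_{7/6}\le\omega_j^{1/7}\|\xi_{j+1}-\xi_j\|_1^{6/7}\preceq2^{-\beta j/7}(2^j/B)^{3/7}\le B^{-\gamma}.
\]
The last inequality holds because its left side increases with $j$ and equals $B^{-\gamma}$ when $2^j=B^{1-2\gamma}$. Also $|Q-Q^{(j_*)}|\le\omega_{j_*}\le3LB^{-\gamma}$. Summing at most $J$ increments and using \eqref{eq:Delta}, we find that
\[
\xi'=(|Q-U|-\eta U)_+\quad\text{satisfies}\quad\|\xi'\|_{7/6}\preceq B^{-\gamma}.
\]

\emph{Step 5: from $U$ to $\hat Q$.} Let $\xi''=(D-\eta U)_+$. By \eqref{eq:width}, \eqref{eq:young} and \eqref{eq:Delta}, $\|\xi''\|_{4/3}\preceq\Delta\preceq B^{-\gamma}$. The return condition gives $0\le U-\hat Q\le\eta U+\xi''$, and so $U\le2\hat Q+2\xi''$. Thus
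\[
|Q-\hat Q|\le2\eta U+\xi'+\xi''\le\epsilon\hat Q+\xi'+2\xi''.
\]
Hence $\xi\le\xi'+2\xi''$, which completes the proof.
\end{proof}

\subsection{Bounding the exploration error}
Let $l$ be the least level with $L2^{-\beta l}\le(2A)^{-7}$, and write $N=N_l$. By minimality $2^{\beta l}\le2L(2A)^7$. Since $\gamma\le\beta$,
\begin{equation}\label{eq:Bl}
2^{\gamma l}\preceq1,\qquad B_l^{-\gamma}\preceq B_0^{-\gamma}.
\end{equation}
In the rest of this section we assume $l\in\cL$. The other case is treated in the proof of Theorem~\ref{thm:main}.

For the analysis, let phases $0,\dots,J$ run to completion, even if this takes more than $K$ episodes. We work on the \emph{good event} that the conclusion of Lemma~\ref{lem:fit} holds for every call of \textsc{Fit}, and that the deviation in \eqref{eq:sqrt} occurs for no cell frequency in line~\ref{line:mc} of Algorithm~\ref{alg:main}. There are at most $4A^2H^2K^4$ pairs of a call and a sampler, and at most as many frequencies. Applying the bounds conditionally on the past, we see that the good event fails with probability at most $(AHK)^{10}e^{-\iota}\le\delta/2$.

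Fix a phase, and put
\[
\kappa=192A\Gamma B_l^{-\gamma},\qquad\rho=9H\kappa+24\iota B_0^{-1/3},\qquad q_h(x)=\Prb_{\pi_{h,x}}(z_h\in x)\quad(x\in\cC_l).
\]
For each $h$ the algorithm removes the cells of $\cC_l$ one at a time. Call $x$ \emph{rare at step $h$} if some $x'$ removed no later than $x$ has $Nq_h(x')<\rho$. So the set of rare cells is either empty or one of the target sets $X$. Let $G_h$ be the event that, for every $t<h$, the pair $z_t$ lies outside the cells rare at step $t$. For a function $\xi\ge0$ used at step $h$, write $\bar\xi(s)=\max_{a\in\cA_h(s)}\xi(s,a)$.

The next lemma places no condition on the resolution of $\xi$. Its proof splits the transitions in the spirit of \cite{Nummelin}.

\begin{lemma}\label{lem:cover}
Let $\pi$ be admissible and $h\in[H]$. Suppose that $\Prb_\pi(G_t,\,z_t\in x)\le7Nq_t(x)$ for all $t<h$ and all $x\in\cC_l$ that are not rare at step $t$. Then every measurable $\xi\ge0$ satisfies
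\[
\E_\pi\big[\one_{G_h}\bar\xi(s_h)\big]\le192A\max_{x\in\cC_l}\|\xi\|_{L^{7/6}(\mu_{h,x})}.
\]
\end{lemma}
\begin{proof}
Let $x$ be not rare at step $t$, so that $q_t(x)>0$. Let $p_{t,x}$ be the law of $s_{t+1}$ under $\pi_{t,x}$, given $z_t\in x$. It is a mixture of the laws $p(\cdot|z')$ with $z'\in x$. By \eqref{eq:osc}, for each $z\in x$ the measure $p(\cdot|z)\wedge p_{t,x}$ has mass at least $1-(2A)^{-7}$. Using auxiliary randomness, call a transition from $z_t\in x$ \emph{typical} if it is drawn from this part of $p(\cdot|z_t)$.

For $1\le t<h$, let $\lambda_t$ be the law of $s_h$ under $\pi$, restricted to the event that $G_h$ holds and that the last typical transition before step $h$ starts at step $t$. Define $\lambda_0$ in the same way for the case of no typical transition. Put $u=h-t$. On this event the last $u-1$ transitions are all atypical, so
\begin{equation}\label{eq:mass}
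\lambda_t(S)\le(2A)^{-7(u-1)}.
\end{equation}

Let $t\ge1$ and $y_x=\Prb_\pi(G_t,\,z_t\in x)$. Sums over $x$ below run over the cells not rare at step $t$. Restricted to the event that $G_{t+1}$ holds and transition $t$ is typical, the law of $s_{t+1}$ is at most $\sum_xy_xp_{t,x}$.

Given $u$, the sampler $\cE_{h,x}$ obtains $z_t\in x$ with probability
\[
1-(1-q_t(x))^{N^2}\ge\tfrac12\min(1,N^2q_t(x)),
\]
and in that case its $s_{t+1}$ has law $p_{t,x}$. By hypothesis, $y_x$ is at most $c_x=2y_x+14/N$ times this probability. Note that $\sum_xc_x\le16$. At each of the steps $t+1,\dots,h-1$, the policy $\pi$ gives any action at most $A$ times the probability that the sampler gives it. The sampler draws $u$ with probability at least $2^{-u}$. Writing $\mu^S_{h,x}$ for the state marginal of $\mu_{h,x}$, we obtain
\[
\lambda_t\le2^uA^{u-1}\sum_xc_x\,\mu^S_{h,x}.
\]
For $t=0$ the initial laws agree, so $\lambda_0\le2^uA^{u-1}\mu^S_{h,x}$ for any $x\in\cC_l$.

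Let $M$ be the maximum in the statement. The sampler's action at step $h$ is uniform on the active set, so $\int\bar\xi^{7/6}d\mu^S_{h,x}\le AM^{7/6}$. Hence $\int\bar\xi^{7/6}d\lambda_t\le32A(2A)^{u-1}M^{7/6}$ for every $t$. H\"older's inequality and \eqref{eq:mass} give
\[
\int\bar\xi\,d\lambda_t\le\lambda_t(S)^{1/7}\Big(\int\bar\xi^{7/6}d\lambda_t\Big)^{6/7}\le32A(2A)^{-(u-1)/7}M .
\]
Sum over $u\ge1$, and use $\sum_{k\ge0}4^{-k/7}<6$.
\end{proof}

\begin{lemma}\label{lem:reach}
Every admissible $\pi$ satisfies the hypothesis of Lemma~\ref{lem:cover} for all $h$. Moreover $\Prb_\pi(G_{H+1}\text{ fails})\le7H\rho$.
\end{lemma}
\begin{proof}
We prove the following by induction on $h$. If $X\subseteq\cC_l$ is a target set for step $h$, and $x$ is the cell removed from it, then
\begin{equation}\label{eq:reach}
\Prb_\pi(G_h,\,z_h\in X)\le6Nq_h(x)+\rho .
\end{equation}
If $x$ is not rare, then $\rho\le Nq_h(x)$, and \eqref{eq:reach} gives $\Prb_\pi(G_h,\,z_h\in x)\le7Nq_h(x)$. If $X$ is the set of rare cells, then \eqref{eq:reach} gives $\Prb_\pi(G_h\setminus G_{h+1})\le7\rho$. So \eqref{eq:reach} implies both claims, and in proving it for $h$ we may use Lemma~\ref{lem:cover} at the steps $t<h$.

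Let $V_t$ and $Q_t$ be the value functions of $\pi^X$ for the response $\one\{z_h\in X\}$. Let $\xi_t$ be the error of $\hat Q_t$ as in Lemma~\ref{lem:fit}, with $\epsilon=1/(3H)$. Since $\pi^X$ is greedy, every active $a$ satisfies
\[
Q_t(s,a)\le\frac{1+\epsilon}{1-\epsilon}\big(V_t(s)+\bar\xi_t(s)\big)+\bar\xi_t(s)\le\Big(1+\frac1H\Big)V_t(s)+3\bar\xi_t(s).
\]
Put $F_t=\E_\pi[\one_{G_t}V_t(s_t)]$. By Lemmas~\ref{lem:fit} and~\ref{lem:cover},
\[
F_{t+1}\le\E_\pi[\one_{G_t}Q_t(z_t)]\le(1+1/H)F_t+3\kappa .
\]
The choice of $\pi^X$ at step $h$ now gives
\[
\Prb_\pi(G_h,\,z_h\in X)\le F_h\le3F_1+9H\kappa,\qquad\text{where } F_1=\Prb_{\pi^X}(z_h\in X).
\]
The cell $x$ was the most frequent one in line~\ref{line:mc}. By \eqref{eq:sqrt}, each cell of $X$ has probability at most $2q_h(x)+8\iota/(NB_0^{1/3})$ under $\pi^X$. So $F_1\le2Nq_h(x)+8\iota B_0^{-1/3}$, which proves \eqref{eq:reach}.
\end{proof}

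\subsection{Bounding the elimination error}
Let $v(\pi)=\E V_1^\pi(s_1)/H$, and let $v_m$ be the supremum of $v$ over the policies admissible in phase $m$. Thus $Hv_0=\E V_1^*(s_1)$. Put $\zeta=2H\kappa+7H\rho$. By \eqref{eq:Bl}, $\zeta\preceq H^2B_0^{-\gamma}$.

\begin{lemma}\label{lem:elim}
For $0\le m\le J+1$, every policy $\pi$ admissible in phase $m$ has $v_0-v(\pi)\le2^{-m}+(m+1)\zeta$.
\end{lemma}
\begin{proof}
The case $m=0$ is trivial. Fix a phase $m\le J$. Let $Q_h$ and $V_h$ be the value functions of $\hat\pi$, divided by $H$, and put $g_h(s,a)=Q_h(s,a)-V_h(s)$. Let $\xi_h$ be the error of $\hat Q_h$. Since $\hat Q_h\le1$, every active $a$ satisfies
\begin{equation}\label{eq:gap}
\Big|g_h(s,a)-\Big(\hat Q_h(s,a)-\max_{a'\in\cA_h(s)}\hat Q_h(s,a')\Big)\Big|\le2\epsilon_m+2\bar\xi_h(s).
\end{equation}
Let $\pi$ be admissible in phase $m$. Lemmas~\ref{lem:fit}--\ref{lem:reach} give $\E_\pi\sum_h\one_{G_h}\bar\xi_h(s_h)\le H\kappa$.

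Let $\sigma\in[H+1]$ be a stopping time for the history that includes the current action. Let $\pi^\sigma$ follow $\pi$ before step $\sigma$, discard the action proposed at step $\sigma$, and follow $\hat\pi$ from that step on. Telescoping, as in \cite{KL}, gives
\[
v(\pi)-v(\pi^\sigma)=\E_\pi\Big[\one_{\sigma\le H}\Big(\frac1H\sum_{h\ge\sigma}r(z_h)-V_\sigma(s_\sigma)\Big)\Big]=\E_\pi\sum_{h\ge\sigma}g_h(z_h).
\]
This quantity has absolute value at most $\Prb_\pi(\sigma\le H)$. Apply the same identity to the first step $h\ge\sigma$ at which $G_h$ fails, and subtract. By Lemma~\ref{lem:reach},
\begin{equation}\label{eq:pdl}
\Big|v(\pi)-v(\pi^\sigma)-\E_\pi\sum_{h\ge\sigma}\one_{G_h}g_h(z_h)\Big|\le7H\rho .
\end{equation}

First take $\sigma=1$, so that $\pi^\sigma=\hat\pi$. Then \eqref{eq:gap} and \eqref{eq:pdl} give $v_m\le v(\hat\pi)+2H\epsilon_m+\zeta$. If $\pi$ remains admissible in phase $m+1$, they also give $v(\pi)\ge v(\hat\pi)-4H^2\epsilon_m-\zeta$. For such $\pi$,
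\begin{equation}\label{eq:kept}
v(\pi)\ge v_m-6H^2\epsilon_m-2\zeta=v_m-2^{-m-1}-2\zeta .
\end{equation}

Next let $\pi$ be any policy admissible in phase $m$. Let $\sigma$ be the first step at which it proposes an action that is removed at the end of the phase, with $\sigma=H+1$ if there is none. Then $\pi^\sigma$ is admissible in phase $m+1$. The sum in \eqref{eq:pdl} vanishes unless $\sigma\le H$ and $G_\sigma$ holds. In that case the estimated difference in \eqref{eq:gap} is below $-2H\epsilon_m$ at step $\sigma$ and is nonpositive afterwards. This cancels all the terms $2\epsilon_m$, so the sum is at most $2\sum_h\one_{G_h}\bar\xi_h(s_h)$. Hence $v(\pi)\le v(\pi^\sigma)+\zeta$, and $v_{m+1}\ge v_m-\zeta$.

It follows that $v_m\ge v_0-m\zeta$. Together with \eqref{eq:kept}, this proves the claim for phase $m+1$.
\end{proof}

\section{Upper Bound on Regret}
\begin{theorem}\label{thm:main}
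There is an absolute constant $c$ such that the following holds for all $d\ge1$, $L\ge1$ and $\alpha\in(0,1]$. Let the MDP satisfy Assumptions~\ref{ass:r} and~\ref{ass:p} and have i.i.d.\ initial states. With probability at least $1-\delta$, Algorithm~\ref{alg:main}, which is given none of $L$, $\alpha$, $r$ and $p$, satisfies
\[
\mathrm{Regret}(K)\le(AL\iota)^c\,H^{3+\gamma}K^{1-\gamma}=(AL\iota)^c\,H^{2+2\gamma}\,T^{\frac{\alpha+d}{2\alpha+d}},\qquad\gamma=\frac{\alpha}{2\alpha+d}.
\]
Its running time is polynomial in $K$, $H$, $A$, $d$ and $\ln(1/\delta)$.
\end{theorem}
\begin{proof}
Note that $H^{3+\gamma}K^{1-\gamma}=H^3KB_0^{-\gamma}=H^4B_0^{1-\gamma}$. If $l\notin\cL$, then $B_0<2^{12l}$, so $B_0^\gamma\preceq1$ by \eqref{eq:Bl}. The claim then follows from $\mathrm{Regret}(K)\le HK$. So assume $l\in\cL$ and work on the good event.

We count the episodes of phase $m\le J$. For a level $j\in\cL$ there are $HN_j$ target sets, and each needs at most $H$ calls of \textsc{Fit}. A call uses $N_j$ samplers. Each sampler produces $\preceq HB_j^{1-\gamma}$ samples, and each sample costs at most $N_j^2$ episodes. Since $6(1-\gamma)\ge4$, the total is
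\[
\preceq H^3N_j^4B_j^{1-\gamma}\preceq H^3B_0^{1-\gamma}.
\]
Line~\ref{line:mc} uses $\preceq H4^jB_0^{1/3}\le HB_0^{1/2}$ episodes at this level. Elimination uses $\preceq H\sum_{j\in\cL}N_j^3B_j^{1-\gamma}/\epsilon_m$ episodes. Since $|\cL|\le\iota$, phase $m$ lasts $\preceq2^mH^3B_0^{1-\gamma}$ episodes.

Every episode uses an admissible policy. By Lemma~\ref{lem:elim},
\[
H\sum_{k=1}^K\big(v_0-v(\pi_k)\big)\preceq H\big((J+1)H^3B_0^{1-\gamma}+K2^{-J-1}+K(J+2)\zeta\big)\preceq H^{3+\gamma}K^{1-\gamma}.
\]
The $k$th term of the regret lies in $[0,H]$ and has conditional mean $H(v_0-v(\pi_k))$. By the Azuma--Hoeffding inequality, the regret exceeds the sum of these means by more than $H\sqrt{K\iota}$ with probability at most $\delta/2$. This proves the bound.

All estimates, active sets and stored policies are constant on the boxes of level $J$. They are therefore tables with at most $2AK$ entries per step. There are polynomially many of them, and each is computed from counts, sums and minima.
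\end{proof}

\begin{corollary}
For $d=1$, the same algorithm has regret $\tilde O(T^{(1+\alpha)/(1+2\alpha)})$ for every $\alpha\in(0,1]$, and $\tilde O(T^{2/3})$ on Lipschitz MDPs. In general its exponent is strictly smaller than the exponent $2d/(2d+\alpha)$ of \cite{GKL}, except at $\alpha=d=1$, where the two agree.
\end{corollary}

\begin{remark}\label{rem:flat}
The proof uses the assumptions only through \eqref{eq:osc}, for some $\beta\in(0,1]$. Call an MDP \emph{flat} if its reward and transition distributions do not depend on the state. For a flat MDP we may take $\beta=1$, so the regret is $\tilde O(T^{2/3})$ in every dimension.
\end{remark}

\begin{remark}
The proof is unchanged if $r$ and $p$ depend on the step $h$. If $K$ is unknown, restarting with doubled guesses gives the same rate.
\end{remark}

\section{Lower Bounds}
In this section there are two actions, named $0$ and $1$. Action $0$ always pays $1/2$, and action $1$ pays a Bernoulli reward. Algorithms are arbitrary and may know $K$.

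Given $N$, take $N$ \emph{sites} in $S$ at distance at least $N^{-1/d}/2$ from one another and from the origin, and put $b=N^{-\beta}/8$. Assign values in $[-b,b]$ to the sites and the value $0$ to the origin. Any such assignment is $\alpha$-H\"older with constant $1$. By McShane's extension and truncation, it extends to $S$ with the same constant and with values in $[-b,b]$. Below, $\chi_s$ are independent uniform signs attached to the sites.

The exponent in Theorem~\ref{thm:main} is optimal even when $\alpha$ is known. This is the standard argument for bandits with covariates \cite{RZ}, which we recall. Take $H=1$ and $N=\lceil K^{1-2\gamma}\rceil$. Start at a uniformly random site $s$, where action $1$ has mean $1/2+b\chi_s$. Flipping one sign changes the law of the history by at most $18b^2K/N\le9/32$ in Kullback--Leibler divergence. By Pinsker's inequality, each episode uses the wrong action with probability at least $1/4$. The expected regret is thus at least $Kb/4\ge K^{1-\gamma}/64$.

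A flat MDP is a bandit problem, so regret $O(\sqrt K)$ is possible on it. The next theorem shows that an adaptive algorithm cannot come close to this.

\begin{theorem}\label{thm:barrier}
Let $H=2$, and let every episode start at the origin. Let $\theta\in[\frac12,\frac23]$ and $\beta=\alpha/d<\frac14$. Suppose that an algorithm has expected regret $O(K^\theta)$ uniformly over flat MDPs. Then its worst-case expected regret under Assumptions~\ref{ass:r} and~\ref{ass:p} with $L=1$ is
\[
\Omega\big(K^{1-3\theta\beta/(2+\beta)}\big).
\]
This exponent exceeds $1-\gamma$ whenever $\theta<\frac23-\gamma$.
\end{theorem}
\begin{proof}
Put
\[
N=\lceil C K^{3\theta/(2+\beta)}\rceil,\qquad n=2\lfloor c'N^{2/3}b^{-4/3}\rfloor,\qquad\lambda=n/N,\qquad g=b/17 .
\]
We choose the constant $c'$ small and then $C$ large. As $K\to\infty$ we have $n\to\infty$, $\lambda\to0$ and $n=O(K^{8/9})$.

Make each site \emph{heavy} with probability $\lambda$, independently, and \emph{light} otherwise. Heavy sites have weight $1$ and light sites have weight $\lambda$. Let $\Lambda\ge n$ be the total weight. From any state, action $0$ leads to the origin, and action $1$ leads to a site drawn in proportion to the weights.

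In the \emph{null} MDP, action $1$ has mean $1/2-g$ everywhere. This MDP is flat, and each play of action $1$ costs $g$. The \emph{alternative} MDP adds $b\chi_s$ to this mean at each light site $s$, and leaves it unchanged at the heavy sites and at the origin.

With probability $1-o(1)$ we have $\Lambda\le3n$, and at least $2N/5$ sites are light with $\chi_s=1$. Action $1$ then reaches such a site with probability at least $1/8$. So the alternative has optimal value at least $1-g+(b-g)/8=1+g$. In this case, starting an episode with action $0$ costs at least $g$.

Generate the interaction from a list of pairs $(s,Y)$ that are i.i.d.\ given the MDP. Each play of action $1$ consumes one pair. Here $s$ is the next state, and $Y$ is the reward that action $1$ would earn there. All other observations have the same law in the two MDPs. We compare the two laws of the list, averaged over the weights and signs.

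Consider first a list of $\mathrm{Poisson}(\Lambda)$ length. The label sequences of different sites are then independent, and under both laws they are interleaved uniformly at random. Let $P_{0,k}$ and $P_{1,k}$ be the laws of $k$ labels at a light site under the null and the alternative. With $u=b^2/(\frac14-g^2)\le5b^2$,
\[
\chi^2(P_{1,k}\|P_{0,k})=\tfrac12\big((1+u)^k+(1-u)^k\big)-1 .
\]
This is $0$ for $k\le1$, and at most $2^ku^2$ for all $k$. Under the null, a site shows a given sequence $y$ of $k$ labels with probability at least $\lambda e^{-1}P_{0,k}(y)/k!$, because the site may be heavy. Under the alternative this probability changes by at most $\lambda^k|P_{1,k}(y)-P_{0,k}(y)|/k!$. So the chi-square divergence for one site is at most
\[
e\,u^2\sum_{k\ge2}\frac{2^k\lambda^{2k-1}}{k!}=O(\lambda^3b^4).
\]
The Kullback--Leibler divergence of the whole list is therefore $O(n^3b^4/N^2)$, which is at most $1/50$ for small $c'$. The list has at least $n/2$ entries with probability $1-o(1)$. By Pinsker's inequality, the two laws of the first $n/2$ pairs are within $1/10+o(1)$ in total variation.

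Let $E$ be the event that action $1$ is played at most $n/2$ times. It depends on the list only through its first $n/2$ pairs. Since $ng$ is of order $N^{(2+\beta)/3}$, Markov's inequality shows that $E$ has null probability at least $3/4$ when $C$ is large. So under the alternative, for large $K$, there is probability at least $1/2$ that $E$ holds and that starting with action $0$ costs at least $g$. The averaged regret is at least $g(K-n)/2$, which has the stated order. Some alternative MDP has at least this regret. The last claim follows from $\frac{2+\beta}{3(1+2\beta)}=\frac23-\gamma$.
\end{proof}

\begin{remark}
Let $\alpha\to0$. An algorithm that attains the minimax rate for all $\alpha\in(0,1]$ cannot have regret $O(K^\theta)$ on flat MDPs for any $\theta<2/3$. So the exponent in Remark~\ref{rem:flat} is optimal. The formula $(\alpha+d)/(2\alpha+d)$ falls below $2/3$ for orders of smoothness $\alpha>d$. Hence for $d=1$ the range $(0,1]$ in Theorem~\ref{thm:main} cannot be enlarged by any higher order of smoothness.
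\end{remark}

\begin{theorem}\label{thm:adv}
Let $H=1$, and let an adversary who sees the past choose the initial states. Let $\theta\in[\frac12,1)$ and $\beta<1$. Suppose that an algorithm has expected regret $O(K^\theta)$ uniformly over flat MDPs and adversaries. Then its worst-case expected regret under Assumptions~\ref{ass:r} and~\ref{ass:p} with $L=1$ is $\Omega(K^{1-\theta\beta/(1-\beta)})$. This exponent exceeds $1-\gamma$ whenever $\theta<1-3\gamma$.
\end{theorem}
\begin{proof}
Take $N=\lceil CK^{\theta/(1-\beta)}\rceil$ sites. Action $1$ has mean $(1-b)/2$ everywhere in the null MDP, and mean $(1-b)/2+b\chi_s$ at site $s$ in the alternative. The adversary repeats a site until action $1$ is played there, and then moves to the next site. When the sites run out, it presents the origin.

Each site yields at most one label. So the history has the same law under the null and under the alternative averaged over the signs. Under the null each play of action $1$ costs $b/2$. For large $C$, Markov's inequality shows that with probability at least $1/2$ the sites do not run out.

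As long as they have not run out, the sign of the current site is independent of the past. Either action then has expected regret at least $b/4$ under the alternative. The total is at least $Kb/8$, which has the stated order. The last claim follows from $\frac{1-\beta}{1+2\beta}=1-3\gamma$.
\end{proof}

\begin{remark}
The minimax rate for any one $\alpha$ implies regret $O(K^\theta)$ on flat MDPs for some $\theta<1$. Against an adaptive adversary, Theorem~\ref{thm:adv} then excludes the minimax rate for all sufficiently small $\alpha$.
\end{remark}

\section{Conclusion}
For finite-horizon H\"older MDPs with i.i.d.\ initial states, one tractable algorithm attains the minimax rate $\tilde O(T^{(\alpha+d)/(2\alpha+d)})$ without knowing the smoothness. The exponent $2/3$ is the exact limit of such adaptation, and adaptation is impossible when an adaptive adversary chooses the initial states.

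Three questions remain open. We do not know the best powers of $H$, $A$ and $L$ for an adaptive algorithm. Initial states that are arbitrary but fixed in advance are covered by neither Theorem~\ref{thm:main} nor Theorem~\ref{thm:adv}. Finally, our samplers rely on resets, so the undiscounted problem of \cite{OR} needs further ideas.

\end{document}
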